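\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}

\title{\LARGE \bf Regret Against All Feedback Laws in Online Control\\ with Gaussian Sensor or Process Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret in online non-stochastic control is usually measured against a small family of controllers, such as linear gains or fixed inputs. We measure it against the least expected cost among \emph{all} measurable time-invariant state-feedback laws, in the presence of Gaussian noise of level $\sigma\in(0,1]$. The system is linear, known and stable, with $N$ states and $M$ independent bounded inputs. An adversary picks bounded disturbances and convex Lipschitz state costs. When the noise is in the benchmark's sensor and the learner sees the exact state, we prove that the minimax regret of every such system is $\min\{T,\,T^{3/4}\sigma^{-N/4},\,T^{1/2}\sigma^{-(N+M)/2}\}$, up to system constants and powers of $\ln T$. When the noise is added to the disturbances of an oblivious adversary and both sides see the exact state, the same lower bound holds, and we match it for $T\ge\sigma^{-(N+2M)}$. In both models, any fixed noise level therefore permits nearly $\sqrt T$ regret against all feedback laws. The learner uses gradient feedback and respects the input constraint, but it is not computationally efficient.
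\end{abstract}

\section{INTRODUCTION}

A regret guarantee in \emph{online control} is informative only if the comparison class contains a good controller. This paper shows that a small amount of Gaussian noise allows that class to contain every time-invariant state-feedback law. We make two contributions. The first is a learner with nearly $\sqrt T$ regret against this benchmark. The second is a lower bound, valid for each system satisfying our assumptions, that shows how the regret must grow as the noise shrinks.

We study the stable linear system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,
\end{equation}
with $x_t\in\bR^N$ and $u_t$ in a bounded set $\cU\subset\bR^M$. The learner wants to keep $\sum_{t=1}^T f_t(x_t)$ small. The convex Lipschitz costs $f_t$ and the bounded disturbances $w_t$ come from an adversary, and $u_t$ is chosen before either is known.

\paragraph{Background}
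Agarwal et al.~\cite{agarwal} introduced this problem with the best stabilizing linear gain as the benchmark. Hebbar and Langbort~\cite{hl} observed that linear gains can be very poor for general convex costs, and proposed the best fixed input instead. Their benchmark was later enlarged to the steady states of affine controllers~\cite{hhal}. However, the same objection can be raised against any parametric family, since general convex costs and bounded inputs do not single out a functional form for the controller. This leads us to the class $\Pi$ of all Borel maps $\pi:\bR^N\to\cU$.

Without noise, $\Pi$ is too large. The adversary can make all visited states distinct, and a law chosen in hindsight can then reproduce an arbitrary input sequence. We consider two ways to limit this precision. In the \emph{sensor model}, the benchmark reads the state through additive $\cN(0,\sigma^2I)$ noise, while (\ref{eq:sys}) itself stays fully non-stochastic. In the \emph{process model}, the noise is added to $w_t$, and the benchmark reads the exact state, as the learner does. The sensor model is suggested by~\cite{hl}. A law whose reading is pure noise applies i.i.d.\ inputs, and by Jensen's inequality it does no better than a fixed input. The fixed input is thus the best controller with an uninformative sensor, and we ask what happens as the sensor improves.

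The answer is governed by the rate
\begin{equation}\label{eq:rate}
\rho(T,\sigma)\triangleq\min\big\{T,\ T^{\frac34}\sigma^{-\frac N4},\ T^{\frac12}\sigma^{-\frac{N+M}2}\big\}.
\end{equation}
The middle term is the smallest when $\sigma^{-N}\le T\le\sigma^{-(N+2M)}$. For $\sigma\le1$ and $B$ of rank $M$, we show that $\rho$ is the minimax regret in the sensor model, up to system constants and logarithms. In the process model we show the same outside the middle range. Inside that range our two bounds differ.

\paragraph{Other Relevant Literature}
Plevrakis and Hazan~\cite{ph} asked for regret bounds against nonlinear, yet tractable, policy classes. We address the regret side of this question. Existing guarantees for nonlinear policies use a contractive, differentiable parameterization~\cite{lin}, or a finite class or a prior over the class~\cite{xu}. The work of Xu~\cite{xu} is the closest to ours and is discussed in Section~\ref{sec:compare}. Disturbances with both an adversarial and a random part were used in~\cite{ssh} to obtain fast rates against linear controllers. In finite Markov decision processes, one can compete with all stationary policies under a uniform mixing assumption, with fixed~\cite{ekm} or adversarial~\cite{abkss} transitions. Our state space is continuous, and we assume no mixing. Smoothed online learning~\cite{rst,hrs} also uses noise to weaken an adversary, but it restricts the class, for instance through its VC dimension. To our knowledge, no earlier result gives sublinear regret against all measurable feedback laws under adversarial disturbances.

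Our proofs borrow three ideas from other fields. Polynomial approximation is a standard way to bound the entropy of Gaussian mixtures~\cite{gv}. The factorization of a Gaussian through a lattice comes from lattice sampling~\cite{peikert}. The use of a continuous observation as a source of randomness goes back to~\cite{dww}.

\paragraph{Roadmap}
Section~\ref{sec:setup} states the assumptions and defines regret in the two models. Section~\ref{sec:alg} gives the algorithm and the bounds, first for the sensor model and then for the process model. Section~\ref{sec:compare} compares them with~\cite{hl,xu}. Complete proofs are in the Appendix.

\section{Problem Setup}\label{sec:setup}

At time $t$ the learner sees $x_t$ and applies $u_t\in\cU$. It then pays $f_t(x_t)$ and is told a subgradient $\delta_t\in\partial f_t(x_t)$. The learner knows $A$, $B$, $\cU$, the disturbance bound, $\sigma$ and $T$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

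\subsection{Assumptions}

\begin{assum}[Stability]\label{as:stab}
There are $\kappa\ge1$ and $\gamma\in(0,1)$ with $\|A^k\|\le\kappa(1-\gamma)^k$ for all $k\ge0$. The matrix $B$ has rank $M\ge1$.
\end{assum}

Every Schur stable $A$ satisfies the first condition. If $B\ne0$ has dependent columns, one can use the coordinates of $Bu$ as the input, so that $M$ becomes the rank of $B$.

\begin{assum}[Inputs and disturbances]\label{as:bd}
The set $\cU$ is compact and convex, with the origin in its interior. The adversary may pick any $w_t$ with $\|w_t\|\le W$, where $W>0$.
\end{assum}

\begin{assum}[Costs]\label{as:cost}
The adversary may pick any convex $1$-Lipschitz function $f_t:\bR^N\to\bR$.
\end{assum}

For $L$-Lipschitz costs, all bounds are multiplied by $L$. Let $U=\max_{u\in\cU}\|u\|$. As in~\cite{hl}, the part of the state caused by the inputs is called the \emph{nominal state}. It satisfies
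\begin{equation}\label{eq:nominal}
\bar x_t=\sum_{k=1}^{t-1}A^{k-1}Bu_{t-k},\quad \|\bar x_t\|\le D\triangleq\frac{\kappa\|B\|U}{\gamma}.
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $(A,B,\cU,W)$ and may change from line to line.

\subsection{Notion of Regret}

Let $\xi_1,\xi_2,\dots$ be independent $\cN(0,I)$ vectors in $\bR^N$.

\begin{defn}[Sensor model]
The learner controls (\ref{eq:sys}). A law $\pi\in\Pi$ generates its own trajectory $\{x_t^\pi\}$ of (\ref{eq:sys}) with inputs $u_t^\pi=\pi(x_t^\pi+\sigma\xi_t)$.
\end{defn}

\begin{defn}[Process model]
For both the learner and the benchmark, $w_t$ in (\ref{eq:sys}) is replaced by $w_t+\sigma\xi_{t+1}$. A law $\pi\in\Pi$ applies $u_t^\pi=\pi(x_t^\pi)$.
\end{defn}

In either model the sequences $\{w_t\}$ and $\{f_t\}$ are fixed before play, and the regret is
\begin{equation}\label{eq:regret}
\cR_\Pi(T)\triangleq\bE\sum_{t=1}^Tf_t(x_t)-\inf_{\pi\in\Pi}\bE\sum_{t=1}^Tf_t(x_t^\pi).
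\end{equation}
The benchmark law is therefore chosen with knowledge of all the adversary's moves, but not of the noise. The \emph{minimax regret} is the infimum over learners, possibly randomized, of the supremum of (\ref{eq:regret}) over $\{w_t\}$ and $\{f_t\}$. We denote it by $V_{\rm s}(T,\sigma)$ in the sensor model and by $V_{\rm p}(T,\sigma)$ in the process model.

\section{Learning Algorithm and Regret Bounds}\label{sec:alg}

After each step the learner can compute the \emph{total disturbance} $x_{t+1}-Ax_t-Bu_t$. An \emph{expert} $e$ is a rule that maps the past total disturbances to an input $u_t^e\in\cU$. Algorithm~\ref{alg} averages finitely many experts with exponential weights. Its inputs lie in $\cU$ by convexity.

\begin{algorithm}[H]
\caption{Averaging of Experts}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE Finite set of experts $\cE$, step size $\eta$\\
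\textit{Initialization:} $p_1$ uniform on $\cE$, and $\bar x_1^e=0$
\FOR{$t=1,\dots,T$}
\STATE Apply $u_t=\sum_e p_t(e)u_t^e$ and receive $\delta_t$
\STATE Set $p_{t+1}(e)\propto p_t(e)\exp(-\eta\,\delta_t^\top\bar x_t^e)$
\STATE Set $\bar x_{t+1}^e=A\bar x_t^e+Bu_t^e$
\STATE Pass $x_{t+1}-Ax_t-Bu_t$ to the experts
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:agg}
Let $\eta=\sqrt{2\gamma\ln|\cE|/(3TD^2)}$. For a distribution $q$ on $\cE$, let $x_t^q$ be the state produced by the inputs $\sum_eq(e)u_t^e$ under the realized total disturbances. On every run, and for all $q$,
\[
\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^q)\big)\le D\sqrt{6T\ln|\cE|/\gamma}.
\]
\end{lem}

This is a version of the finite-class bound of~\cite{xu}, and we do not claim it as new. The task is to find small sets of experts that represent all of $\Pi$.

\subsection{System without process noise}

\begin{thm}\label{thm:sensor}
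Under Assumptions~\ref{as:stab}--\ref{as:cost}, for all $T\ge3$ and $\sigma\in(0,1]$,
\[
\frac{c\,\rho(T,\sigma)}{(\ln T)^{N}}\le V_{\rm s}(T,\sigma)\le C(\ln T)^{2N}\rho(T,\sigma).
\]
The upper bound is attained by Algorithm~\ref{alg}. The lower bound holds with linear costs, even if the learner knows $\{w_t\}$ in advance.
\end{thm}

\begin{proof}(Sketch)
By Jensen's inequality, it is enough to reproduce the mean inputs $\bE u_t^\pi$ of each law. We do this in two ways.

First, a law acts through its graph in $\bR^{N+M}$. The present reading smooths the graph in the state coordinates, and future readings smooth it in the input coordinates. Up to an error $T^{-3}$, only moments of degree $O(\ln T)$ on cells of width of order $\sigma$ matter. This gives $\ln|\cE|\approx\sigma^{-(N+M)}$.

Second, one step of a law amounts to drawing a random lookup table with about $\sigma^{-N}$ entries. We cut time into blocks of length $n$, use the same $n$ tables in every block, and list the starting state of each block. Reusing tables changes the joint distribution of the inputs, but it preserves their distribution at each time. This gives $\ln|\cE|\approx n\sigma^{-N}+T/n$, which is about $\sqrt{T\sigma^{-N}}$ for the best $n$.

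For the lower bound we build laws that store $n$ bits at each of about $\sigma^{-N}$ locations, with $n$ as large as about $\sigma^{-M}$. Through the disturbances, the adversary can retrieve any one bit in about $n$ steps. It then pays a reward for having guessed that bit.
\end{proof}

A single lookup table at the resolution of the sensor would suggest regret $\sqrt{T\sigma^{-N}}$. Theorem~\ref{thm:sensor} shows that the true regret is larger. A measurable law can use the noise to randomize its input, and the dynamics let it search through the outcomes over time. This produces both the exponent $3/4$ and the dependence on $M$.

The learner in Theorem~\ref{thm:sensor} is deterministic, and its bound holds for every realized sequence. In this model the adversary may therefore also react to the learner's inputs.

\subsection{System with process noise}

In the sensor model the learner has better information than the benchmark. The process model removes this advantage. In particular, the learner never sees $w_t$ separately from the noise.

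\begin{thm}\label{thm:process}
Under Assumptions~\ref{as:stab}--\ref{as:cost}, for all $T\ge3$ and $\sigma\in(0,1]$, we have $V_{\rm p}(T,\sigma)\ge c\,\rho(T,\sigma)/(\ln T)^N$. Algorithm~\ref{alg} attains regret at most
\[
C(\ln T)^{2N}\min\Big\{T,\ \frac{T}{(T\sigma^N)^{\frac1{4N+4}}},\ T^{\frac12}\sigma^{-\frac{N+M}2}\Big\}.
\]
\end{thm}

\begin{proof}(Sketch)
The noise entering before and after a step smooths the graph of the law as before. Hence the same finite set of laws approximates the state distributions of all laws, and the experts run these laws on the total disturbances. For the middle term, we give the law a very accurate noisy sensor and use the block construction. The lower bound is the same in both models.
\end{proof}

Theorem~\ref{thm:process} is tight up to logarithms when $T\ge\sigma^{-(N+2M)}$. In particular, for fixed $\sigma$ the regret is $O(\sqrt T(\ln T)^{2N})$, with no continuity or contraction required of the competing laws. The two theorems also give the same threshold. At noise level $\sigma=T^{-a}$ with $a\ge0$, regret $O(T^{1-\varepsilon})$ is achievable for some $\varepsilon>0$ if and only if $a<1/N$.

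\section{Connection to Hebbar--Langbort and Xu}\label{sec:compare}

\subsection{Comparison of Policy Class}

The algorithm of~\cite{hl} moves slowly among steady states, while Algorithm~\ref{alg} moves slowly among averages of trajectories. Averaging simulated trajectories is the approach of Xu~\cite{xu}, who allows unstable systems with unconstrained inputs. That work relates the minimax regret of a general class to an online learning problem with switching costs, and evaluates it for finite classes and for classes of linear responses. Its regret compares realized trajectories, and in that sense $\Pi$ has no small cover. Our covers approximate only means or one-time distributions. This suffices for (\ref{eq:regret}) and makes $\Pi$ learnable.

\subsection{Comparison of Benchmark}

Constant laws belong to $\Pi$, so in the sensor model (\ref{eq:regret}) dominates the fixed-input regret of~\cite{hl}. In the process model the benchmark also contains every saturated affine law, every switching law and every time-invariant model predictive law with values in $\cU$, each acting on the exact state. It does not contain controllers with internal memory, or linear gains whose inputs leave $\cU$. The larger benchmark costs a factor that is exponential in the dimension for small $\sigma$, and our lower bound shows that this is unavoidable.

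\section{CONCLUSIONS AND FUTURE WORKS}

\paragraph{Conclusions}
For known stable systems with bounded inputs and convex Lipschitz state costs, Gaussian noise removes the need to choose a parametric benchmark. Nearly $\sqrt T$ regret is achievable against the best expected cost of all feedback laws. The minimax regret is (\ref{eq:rate}) up to logarithms, at all horizons in the sensor model and outside the middle range in the process model.

\paragraph{Future Works}
We have not determined $V_{\rm p}$ for $\sigma^{-N}<T<\sigma^{-(N+2M)}$. Our results also concern regret rather than computation. For fixed $\sigma$ the number of experts is quasi-polynomial in $T$, and they are selected by a packing argument. Efficient learners, non-Gaussian noise and unknown dynamics remain to be studied.

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:agg}}

The case $|\cE|=1$ is trivial. Otherwise, put $z_t=\sum_ep_t(e)\bar x_t^e$ and $\bar x_t^q=\sum_eq(e)\bar x_t^e$. By convexity,
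\[
f_t(x_t)-f_t(x_t^q)\le\delta_t^\top(z_t-\bar x_t^q)+\delta_t^\top(\bar x_t-z_t).
\]
The losses $\ell_t(e)=\delta_t^\top\bar x_t^e$ lie in $[-D,D]$. For such losses, exponential weights has regret at most $\ln|\cE|/\eta+\eta TD^2/2$ \cite[Thm.~2.2]{cbl}. This bounds the sum of the first terms.

Along the path $p^\lambda\propto p_t\exp(-\lambda\ell_t)$, the $\ell_1$ norm of $dp^\lambda/d\lambda$ is the mean absolute deviation of $\ell_t$ under $p^\lambda$, which is at most $D$. Hence $\|p_{t+1}-p_t\|_1\le\eta D$. Since
\[
\bar x_t-z_t=\sum_{k=1}^{t-1}A^{k-1}B\sum_e\big(p_{t-k}(e)-p_t(e)\big)u^e_{t-k},
\]
we get $\|\bar x_t-z_t\|\le\eta D\kappa\|B\|U\sum_kk(1-\gamma)^{k-1}\le\eta D^2/\gamma$. The total is at most $\ln|\cE|/\eta+3\eta TD^2/(2\gamma)$, and the stated $\eta$ gives the result. \hfill$\blacksquare$

\subsection{Two approximation lemmas}

By (\ref{eq:nominal}), two input sequences in $\cU$ produce states at most $2D$ apart under the same total disturbances. Every learner thus has regret at most $2DT$. This proves both upper bounds when $T\sigma^N<1$. For the rest of the upper bound proofs we assume $T\sigma^N\ge1$, so that $\sigma\ge1/T$.

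Fix $R=C_0\sqrt{\ln T}$, with $C_0$ large enough for the following. In the sensor model, all states and disturbances have norm at most $R$. In the process model, for each $t$ and $\pi$, each of $x_t^\pi$, its conditional mean given the past, and the total disturbance has norm at most $R$ except with probability $T^{-3}$. Such a $C_0$ exists because each of these vectors is a bounded vector plus a centered Gaussian with covariance at most $(\kappa^2/\gamma)I$.

Let $\varphi_s$ be the density of $\cN(0,s^2I)$. For probability measures, put $\|\mu-\mu'\|_1=\sup_{|G|\le1}|\int G\,d(\mu-\mu')|$.

\begin{defn}
A function $g$ is \emph{$b$-regular} if $g(z)=\bE\,G(\Gamma z+\zeta)$, where $G$ is Borel with $|G|\le1$, $\Gamma$ is a matrix with $\|\Gamma\|\le b$, and $\zeta$ is a standard Gaussian vector of any finite dimension.
\end{defn}

\begin{lem}\label{lem:reg}
(i) A $b$-regular function is $b$-Lipschitz. On any ball of radius $1/(2b)$ it is within $2^{-k}$ of a polynomial of degree at most $k$.

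(ii) The product of a $b$-regular and a $b'$-regular function is $(b+b')$-regular. The function $y\mapsto\varphi_\sigma(y-m)$ is a $(\sqrt2/\sigma)$-regular function times a constant at most $\sigma^{-N}$.

(iii) In the sensor model with noise level $\varsigma$, fix a law, the disturbances, times $t\le t'$ and a unit vector $v$. For the run started from $x_t=z$, the function $z\mapsto\bE[v^\top u_{t'}]/U$ is $\kappa/(\varsigma\sqrt\gamma)$-regular.
\end{lem}

\begin{proof}
(i) With $a=\Gamma z$, a change of measure gives
\[
g(z_0+z)=\bE\big[G(\Gamma z_0+\zeta)\exp(a^\top\zeta-\|a\|^2/2)\big].
\]
In the Hermite expansion of the exponential, the $j$th term is a homogeneous polynomial of degree $j$ in $a$, with $L^2$ norm $\|a\|^j/\sqrt{j!}$. It contributes at most $(b\|z\|)^j$ to $g$. The term $j=1$ bounds the gradient at $z_0$. For $\|z\|\le1/(2b)$, the terms with $j>k$ sum to at most $2^{-k}$.

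(ii) For a product, stack the two matrices and use independent Gaussians. For the density, use $\bE\exp(-\|a+\zeta\|^2/2)=2^{-N/2}\exp(-\|a\|^2/4)$ with $a=\sqrt2(y-m)/\sigma$.

(iii) The reading at time $j\ge t$ is $A^{j-t}z+\varsigma\xi_j$ plus a linear function of the inputs and disturbances at times $t,\dots,j-1$. By induction, $u_{t'}$ is a Borel function of $(A^{j-t}z/\varsigma+\xi_j)_{j=t}^{t'}$. Finally, $\sum_k\|A^k\|^2\le\kappa^2/\gamma$.
\end{proof}

Part (i) includes the bound
\begin{equation}\label{eq:shift}
\|\cN(m,\sigma^2I)-\cN(m',\sigma^2I)\|_1\le\|m-m'\|/\sigma.
\end{equation}
Set $b=(\|A\|+\kappa\|B\|/\sqrt\gamma)/\sigma$ and $\epsilon=T^{-3}$. A \emph{test} is a function $g(y,u)$ on $\bR^{N+M}$ that is either $b$-regular or equal to $v^\top u/U$ for a unit vector $v$.

\begin{lem}[A net of laws]\label{lem:net}
There is a finite set $\Pi_0\subset\Pi$ with $\ln|\Pi_0|\le C\sigma^{-(N+M)}(\ln T)^{4N}$ and the following property. For each $\pi\in\Pi$ there is $\pi'\in\Pi_0$ such that $\|\pi(0)-\pi'(0)\|\le\epsilon\sigma$ and
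\[
|\bE\,g(Y,\pi(Y))-\bE\,g(Y,\pi'(Y))|\le\epsilon
\]
for all tests $g$ and all $Y\sim\cN(m,\sigma^2I)$ with $\|m\|\le R$.
\end{lem}

\begin{proof}
Let $\Omega$ be a ball of radius $C\sqrt{\ln T}$ that contains each such $Y$ with probability at least $1-\epsilon/8$. Partition $\Omega\times\cU$ into at most $C(\ln T)^{N/2}\sigma^{-(N+M)}$ Borel cells of diameter at most $1/(2b+2\sqrt2/\sigma)$. Let $\cV$ be the space of functions that are polynomials of degree at most $k$ on each cell.

By Lemma~\ref{lem:reg}(i)--(ii) and $\sigma\ge1/T$, there is $k\le C\ln T$ such that each function $\varphi_\sigma(y-m)g(y,u)$ is uniformly within $\epsilon/(8\operatorname{vol}\Omega)$ of some $\Phi_{m,g}\in\cV$. For a linear test, approximate the density and then multiply by $g$. We have
\[
\dim\cV\le C\sigma^{-(N+M)}(\ln T)^{3N/2+M}.
\]
Each law defines a linear functional $\mu_\pi(\Phi)=\int_\Omega\Phi(y,\pi(y))\,dy$ on $\cV$, and
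\begin{equation}\label{eq:func}
|\mu_\pi(\Phi_{m,g})-\bE\,g(Y,\pi(Y))|\le\epsilon/4.
\end{equation}
On the span of the pairs $(\mu_\pi,\pi(0))$, consider the seminorm
\[
(\mu,u)\mapsto\max\Big\{\sup_{m,g}|\mu(\Phi_{m,g})|,\ \|u\|/\sigma\Big\}.
\]
Every pair has seminorm at most $2+UT$, and the span has dimension at most $\dim\cV+M$. By comparing volumes, a maximal $(\epsilon/2)$-separated set of pairs has at most $(1+4(2+UT)/\epsilon)^{\dim\cV+M}$ elements. Let $\Pi_0$ contain one law for each of them. Maximality and (\ref{eq:func}) give the approximation property. The size bound follows from $3N/2+M+1\le4N$.
\end{proof}

For the second lemma, cut $\{1,\dots,T\}$ into consecutive blocks of length $n\le T$, the last possibly shorter. Let $t_1,t_2,\dots$ be their starting times. Given a law $\pi$, total disturbances and points $z_1,z_2,\dots$, the \emph{restarted run at level $\varsigma$} is defined as follows. Its state $\hat x_t$ is set to $z_j$ at time $t_j$ and follows the dynamics within each block. Its input is $\hat u_t=\pi(\hat x_t+\varsigma\xi_t')$, with fresh independent standard Gaussians $\xi_t'$.

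\begin{lem}[Reusing tables]\label{lem:block}
For $\varsigma\in[T^{-2},1]$ there is a set of experts with
\[
\ln|\cE|\le C\big(n\varsigma^{-N}+T/n\big)(\ln T)^{N+1}
\]
and the following property. For every law, and all total disturbances and points $z_j$ of norm at most $R$, some distribution $q$ on $\cE$ satisfies $\|\sum_eq(e)u_t^e-\bE_{\xi'}\hat u_t\|\le C/T$ for all $t\le T$.
\end{lem}

\begin{proof}
\emph{Rounding.} Let $\cU_0\subset\cU$ and $\cZ$ be $\varsigma T^{-2}$-nets of $\cU$ and of the ball of radius $R$, with $\ln|\cU_0|,\ln|\cZ|\le C\ln T$. Round each $z_j$ to $\cZ$. Then round the output of $\pi$ to $\cU_0$, one time step after another in increasing order. By Lemma~\ref{lem:reg}(i) and (iii), each change moves the mean inputs in its block by at most $CT^{-2}$. The total error is at most $C/T$. We may therefore assume that $z_j\in\cZ$ and that $\pi$ takes values in $\cU_0$.

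\emph{A lattice sensor.} Put $h=\varsigma/\sqrt{\ln T}$ and
\[
\vartheta_s(x)=h^N\sum_{y\in h\bZ^N}\varphi_s(y-x).
\]
In one dimension, Poisson summation gives $|\vartheta_s-1|\le2\sum_{k\ge1}\exp(-19k^2s^2/h^2)$. Taking products, $\vartheta_s=1+O(T^{-4})$ uniformly for $s\ge\varsigma/2$, and $\vartheta_s$ is bounded away from zero.

Given a state $x$, draw $Y\in h\bZ^N$ with probabilities proportional to $\varphi_{\varsigma/\sqrt2}(y-x)$. Set $Y'=Y+\varsigma\zeta/\sqrt2$, with an independent standard Gaussian $\zeta$. Completing the square shows that $Y'$ has density
\[
y'\mapsto\varphi_\varsigma(y'-x)\,\frac{\vartheta_{\varsigma/2}((x+y')/2)}{\vartheta_{\varsigma/\sqrt2}(x)}.
\]
Its distribution is thus within $CT^{-4}$ of that of the true reading.

All states of a restarted run have norm at most $C\sqrt{\ln T}$, whatever inputs in $\cU$ it uses. By the Gaussian tails of $Y'$ and $\zeta$, there is a fixed set $\cY$ of at most $C\varsigma^{-N}(\ln T)^N$ lattice points that contains $Y$ except with probability $CT^{-4}$. Modify the run so that it applies $\pi(Y')$ if $Y\in\cY$, and $0$ otherwise. This changes the distribution of a block by at most $CnT^{-4}$, and each mean input by at most $C/T$.

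\emph{The experts.} A \emph{table} is a map $\tau:\cY\to\cU_0$, extended by $0$ outside $\cY$. An expert is specified by $n$ tables $\tau_1,\dots,\tau_n$ and one point of $\cZ$ for each block. It considers the run that restarts from these points and applies $\tau_i(Y)$ at the $i$th step of every block. It outputs the expectation of the current input over the lattice readings. This output lies in $\cU$ and depends only on past total disturbances. Moreover,
\[
\ln|\cE|=n|\cY|\ln|\cU_0|+\lceil T/n\rceil\ln|\cZ|,
\]
which gives the size bound.

Let $q$ use the points $z_j$ and the random tables $\tau_i(y)=\pi(y+\varsigma\zeta_i/\sqrt2)$, where $\zeta_1,\dots,\zeta_n$ are independent standard Gaussians. Within any one block, each table is used at most once, and the starting point does not depend on the tables. That block therefore has exactly the distribution of the corresponding block of the modified run. Taking means proves the lemma.
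\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:sensor}}

Suppose that for each $\pi$ and $\{w_t\}$ there is a $q$ with
\begin{equation}\label{eq:match}
\Big\|\sum_eq(e)u_t^e-\bE u_t^\pi\Big\|\le C/T\quad\text{for all }t\le T.
\end{equation}
Linearity and stability then give $\|x_t^q-\bE x_t^\pi\|\le C/T$. By Jensen's inequality, $\sum_tf_t(x_t^q)\le\bE\sum_tf_t(x_t^\pi)+C$. Lemma~\ref{lem:agg} bounds the regret by $C\sqrt{T\ln|\cE|}+C$. We verify (\ref{eq:match}) for two sets of experts.

\emph{The third term of $\rho$.} For each $\pi'\in\Pi_0$, take the expert that outputs $\bE u_t^{\pi'}$. This is a function of $w_1,\dots,w_{t-1}$ with values in $\cU$. Given $\pi$, let $\pi'$ be as in Lemma~\ref{lem:net}. Fix a time $t'$ and a unit vector $v$, and replace $\pi$ by $\pi'$ at times $t=1,\dots,t'$ in turn.

The two runs compared at step $t$ share the state $x_t$, which has norm at most $R$, and both use $\pi$ after time $t$. Given $x_t$, their values of $\bE[v^\top u_{t'}]/U$ are $\bE g(Y,\pi(Y))$ and $\bE g(Y,\pi'(Y))$, with $Y\sim\cN(x_t,\sigma^2I)$ and a common test $g$. For $t=t'$ the test is linear. For $t<t'$ it is the function in Lemma~\ref{lem:reg}(iii), started at time $t+1$ and evaluated at $Ax_t+Bu+w_t$, which is $b$-regular in $(y,u)$. Hence $\|\bE u_{t'}^\pi-\bE u_{t'}^{\pi'}\|\le UT\epsilon$, and (\ref{eq:match}) holds. The regret is at most $C(\ln T)^{2N}T^{1/2}\sigma^{-(N+M)/2}$.

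\emph{The second term of $\rho$.} Use Lemma~\ref{lem:block} with $\varsigma=\sigma$ and $n=\lceil\sqrt{T\sigma^N}\rceil$. Draw each $z_j$ from the distribution of $x_{t_j}^\pi$. By the Markov property, $\hat u_t$ then has the distribution of $u_t^\pi$. Averaging $q$ over the $z_j$ gives (\ref{eq:match}). The regret is at most $C(\ln T)^{(N+1)/2}T^{3/4}\sigma^{-N/4}$. \hfill$\blacksquare$

\subsection{Proof of the upper bound in Theorem~\ref{thm:process}}

All state distributions below have second moments at most $C$. For two such distributions and a $1$-Lipschitz $f$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\Big|\int f\,d(\mu-\mu')\Big|\le\int\|x\|\,d|\mu-\mu'|\le C\|\mu-\mu'\|_1^{1/2}.
\end{equation}
Let $\mu_t$ be the distribution of $x_t^\pi$, and let $P_t$ be its transition kernel. If another Markov chain has distributions $\mu_t'$ and kernels $P_t'$, then
\begin{equation}\label{eq:rec}
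\|\mu_{t+1}-\mu_{t+1}'\|_1\le\|\mu_t-\mu_t'\|_1+\|\mu_tP_t-\mu_tP_t'\|_1.
\end{equation}
For $t\ge2$, $\mu_t$ is a mixture of distributions $\cN(m,\sigma^2I)$, with weight at most $\epsilon$ on $\|m\|>R$.

\emph{The third term.} The experts run the laws in $\Pi_0$ on the total disturbances. Let $\pi'$ approximate $\pi$ as in Lemma~\ref{lem:net}, and let $\mu_t'$ be the distribution of $x_t^{\pi'}$. By (\ref{eq:shift}), $\|\mu_2-\mu_2'\|_1\le\|B\|\epsilon$. For $|G|\le1$, the function $g(y,u)=\bE\,G(Ay+Bu+w_t+\sigma\xi_{t+1})$ is a test. So the last term of (\ref{eq:rec}) is at most $3\epsilon$ for $t\ge2$, and $\|\mu_t-\mu_t'\|_1\le CT^{-2}$ for all $t\le T$. By (\ref{eq:cs}), the expected total costs of $\pi$ and $\pi'$ differ by at most $C$. Lemma~\ref{lem:agg} completes this case.

\emph{The second term.} Let $n=\lfloor(T\sigma^N)^{1/(2N+2)}\rfloor\le T^{1/4}$ and $\varsigma=\sigma/n^2\ge T^{-2}$. Then $n\varsigma^{-N}\le T/n$. Use the experts of Lemma~\ref{lem:block}.

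Given $\pi$, consider the restarted run with the realized total disturbances and $z_j=x_{t_j}^\pi$. Let $x_t'$ be the state that its inputs produce without restarts. Lemma~\ref{lem:block} applies except on an event of probability $2T^{-2}$, and on that event the total costs of $\{x_t\}$ and $\{x_t'\}$ still differ by at most $2DT$. Lemma~\ref{lem:agg} and Jensen's inequality over $\xi'$ give
\[
\bE\sum_t\big(f_t(x_t)-f_t(x_t')\big)\le C(\ln T)^{(N+1)/2}\,T/\sqrt n.
\]
In block $j$ we have $x_t'-\hat x_t=A^{t-t_j}(x_{t_j}'-x_{t_j}^\pi)$. Hence $\sum_t\|x_t'-\hat x_t\|\le CT/n$.

It remains to compare $\hat x_t$ with $x_t^\pi$. They are at most $2D$ apart, so the first block contributes at most $2Dn$. In every later block they start with the same distribution. Let $X\sim\cN(m,\sigma^2I)$ and $Y=X+\varsigma\xi_t'$. By (\ref{eq:shift}), replacing $AX$ by $AY$ in
\[
AX+B\pi(Y)+w_t+\sigma\xi_{t+1}
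\]
changes its distribution by at most $C\varsigma/\sigma$. Also by (\ref{eq:shift}), conditioning on $\xi_t'$, the distributions of $Y$ and $X$ are within $C\varsigma/\sigma$. Each step thus adds at most $C/n^2$ in (\ref{eq:rec}), and the distributions of $\hat x_t$ and $x_t^\pi$ stay within $C/n$. By (\ref{eq:cs}), the later blocks contribute at most $CT/\sqrt n$ in total. Adding the contributions and substituting $n$ proves the claim. \hfill$\blacksquare$

\subsection{Proof of the lower bounds in Theorems~\ref{thm:sensor} and~\ref{thm:process}}

We treat both models together, for any $\sigma\in(0,1]$. The disturbances will be a fixed sequence. The costs will be $f_t(x)=\varepsilon_tv_t^\top x$, with fixed vectors $\|v_t\|\le1$ and independent uniform signs $\varepsilon_t$ drawn before play. The learner's state $x_t$ is independent of $\varepsilon_t$, so every learner has expected cost zero. It suffices to exhibit a law, depending on the signs, whose cost is sufficiently negative on average. We use Khintchine's inequality~\cite{szarek} in the form
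\begin{equation}\label{eq:kh}
\bE\min\Big\{0,\sum_t\lambda_t\varepsilon_t\Big\}\le-\Big(\frac18\sum_t\lambda_t^2\Big)^{1/2}.
\end{equation}

\emph{Step 1: constants and a basic bound.}
Let $\Delta=W/(4+4\|A\|)$. Any sequence with $d_1=0$ and $\|d_t\|\le4\Delta$ is the response of the system to the admissible disturbances $w_t=d_{t+1}-Ad_t$. The law then reads
\[
y_t=d_t+\bar x_t+\omega_t,
\]
where $\bar x_t$ is its own nominal state. Here $\omega_t=\sigma\xi_t$ in the sensor model, and $\omega_t=\sigma\sum_{k=0}^{t-2}A^k\xi_{t-k}$ in the process model. Put
\[
\nu=C_1\max\{\sigma,1/T\}\sqrt{\ln T},
\]
with $C_1\ge1$ so large that $\max_{t\le T}\|\omega_t\|\le\nu$ except with probability $T^{-2}$.

Choose $u_0\ne0$ so small that $\cU$ contains the ball of radius $\|u_0\|$ and $\kappa\|B\|\|u_0\|/\gamma\le\Delta/4$. Let $x^*=(I-A)^{-1}Bu_0\ne0$. Applying $u_0$ for the last $k$ steps contributes $(I-A^k)x^*$ to the state. These vectors are nonzero and converge to $x^*$, so
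\[
\theta\triangleq\inf_{k\ge1}\|(I-A^k)x^*\|
\]
satisfies $0<\theta\le\|Bu_0\|\le\Delta/4$.

Take $w_t=0$, $v_1=0$, and for $t\ge2$ let $v_t$ be the unit vector along $(I-A^{t-1})x^*$. By (\ref{eq:kh}), the constant laws $0$ and $u_0$ already force regret at least $\theta\sqrt{(T-1)/8}$. This proves the lower bound when $T$ is bounded by a constant. For large $T$ it also proves the bound when $\nu$ exceeds a fixed constant $c_1$, since then $\rho\le C\sqrt T(\ln T)^{(N+M)/4}$. From now on, $T$ is large and $\nu\le c_1$, where $c_1\le\theta/10$ is small enough for the next step.

\emph{Step 2: laws that store bits.}
Let $\alpha=\theta\gamma/(8\kappa\|B\|)\le\|u_0\|$. Inputs of norm at most $\alpha$ contribute at most $\theta/8$ in total to the state. Let $S\le(c_1/\nu)^N$ and $n\le(c_1/\nu)^M$ be positive integers, to be fixed later. By packing, and because $B$ is injective, we can choose:
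\begin{itemize}
\item $S$ \emph{addresses} $s\in\bR^N$ of norm at most $\theta/8$, pairwise more than $4\nu$ apart;
\item inputs $a_1,\dots,a_n$ of norm at most $\alpha$, such that $0,Ba_1,\dots,Ba_n$ are pairwise more than $4\nu$ apart.
\end{itemize}
Define four \emph{markers} $o_i=(i\Delta,0,\dots,0)$ for $i=0,1,2,3$. For a reading $y$ with first coordinate $y^{(1)}$, define the index
\[
J(y)=1+\big(\lfloor ny^{(1)}/\sigma\rfloor\bmod n\big).
\]

Each array of bits $\beta(s,j)\in\{0,1\}$ defines a Borel law $\pi_\beta$. Given $y$, let $o_i$ be the nearest marker and $r=y-o_i$, with ties broken in a fixed order. The law uses the first rule that applies:
\begin{enumerate}
\item If $i=0$, output $0$.
\item If $\|r\|>\theta/2$, output $u_0$.
\item If $i=1$, output $\beta(s,J(y))\,a_{J(y)}$, where $s$ is the address nearest to $r$.
\item If $i=2$ and $\|r\|\le2\nu$, output $u_0$.
\item Otherwise, output $0$.
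\end{enumerate}
All outputs have norm at most $\|u_0\|$, so $\|\bar x_t\|\le\Delta/4$ at all times.

\emph{Step 3: the adversary.}
Choose an integer $1\le\ell\le C\ln T$ with $D(1-\gamma)^\ell\le T^{-2}$. Inputs more than $\ell$ steps old then contribute at most $T^{-2}\le\nu$ to the state. There are $K=Sn$ episodes, one for each pair $(s,j)$. Episode $(s,j)$ consists of the following, in order:
\begin{itemize}
\item $\ell$ clearing steps, with $d_t=o_0$;
\item $\lceil6n\ln T\rceil$ trials, each made of one query step with $d_t=o_1+s$, one checking step with $d_t=o_2-Ba_j$, and $\ell$ waiting steps with $d_t=o_3$;
\item $H$ scoring steps, with $d_t=o_3$.
\end{itemize}
We set $v_t=x^*/\|x^*\|$ on scoring steps and $v_t=0$ elsewhere. After the last episode, $d_t=0$.

\emph{Step 4: episode $(s,j)$ retrieves $\beta(s,j)$.}
Work on the event $\max_t\|\omega_t\|\le\nu$. The law always identifies the intended marker, because $\theta/8+\Delta/4+\nu<\Delta/2$. It therefore outputs $0$ on the clearing steps. After these steps, earlier episodes contribute at most $\nu$ to the state.

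Consider the steps after clearing, up to and including the first use of rule 4. By induction, the earlier inputs of the episode have norm at most $\alpha$. Thus
\[
\|r\|\le\theta/8+\theta/8+2\nu<\theta/2,
\]
and rule 2 is not used. At a query step the previous $\ell$ inputs are zero, so $\|r-s\|\le2\nu$ and the address is identified correctly. If the query step outputs $u$, then at the checking step $r$ is within $2\nu$ of $B(u-a_j)$. Hence rule 4 is used exactly when $u=a_j$. This happens exactly when $\beta(s,j)=1$ and the query reading had index $j$.

Once rule 4 is used, the output stays at $u_0$ until the episode ends. Indeed, after $k\ge1$ consecutive inputs $u_0$,
\[
\|r\|\ge\|(I-A^k)x^*\|-\theta/8-\theta/8-2\nu>\theta/2,
\]
so rule 2 applies.

We now bound the probability of missing the index $j$, without conditioning on the event above. In both models, given the past, $y_t^{(1)}/\sigma$ is Gaussian with unit variance at each query step. Its fractional part has density at least $1/2$, since the values of the standard normal density at $1/2$ and $1$ sum to more than $1/2$. So $J(y_t)=j$ has conditional probability at least $1/(2n)$, and all trials of the episode miss $j$ with probability at most $T^{-3}$.

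Take a union bound over the episodes and the noise event. Except with probability $2T^{-2}$, the $\ell$ inputs before every scoring step of every episode $(s,j)$ equal $\beta(s,j)u_0$. At each such step, therefore,
\begin{equation}\label{eq:read}
\|\bE\bar x_t-\beta(s,j)x^*\|\le CT^{-2}.
\end{equation}

\emph{Step 5: counting.}
Set $\beta(s,j)=1$ exactly when the signs on the scoring steps of episode $(s,j)$ have a negative sum. This choice does not depend on the noise, so (\ref{eq:read}) holds for each realization of the signs. The terms $\varepsilon_tv_t^\top d_t$ and any noise terms in the cost have mean zero. By (\ref{eq:kh}) and (\ref{eq:read}), the regret averaged over the signs is at least
\begin{equation}\label{eq:gain}
\|x^*\|K\sqrt{H/8}-C/T.
\end{equation}

Each episode has at most $C_2n(\ln T)^2$ steps that are not scoring steps, for some $C_2\ge1$. Put $T'=T/(2C_2(\ln T)^2)\ge1$ and choose
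\begin{align*}
S&=\big\lfloor\min\{T',(c_1/\nu)^N\}\big\rfloor,\\
n&=\big\lfloor\min\{\sqrt{T'/S},(c_1/\nu)^M\}\big\rfloor,\\
H&=\lfloor T/(2K)\rfloor.
\end{align*}
These are positive integers. Since $Sn^2\le T'$, all episodes fit into $T$ steps. Moreover,
\begin{align*}
K&\ge\tfrac14\min\big\{T',\ \sqrt{T'}(c_1/\nu)^{N/2},\ (c_1/\nu)^{N+M}\big\}\\
&\ge\frac{c\,\rho(T,\sigma)^2}{T(\ln T)^{2N}},
\end{align*}
where we used $\rho(T,\sigma)=\rho(T,\max\{\sigma,1/T\})$. As $H\ge T/(4K)$, the quantity (\ref{eq:gain}) is at least $c\sqrt{TK}\ge c\,\rho(T,\sigma)/(\ln T)^N$ for large $T$. Some fixed sequence of signs attains at least this average. \hfill$\blacksquare$

\end{document}
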